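# When the Wald test has twice the level error of the profile likelihood ratio test in generalized single-index models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In simulations, the profile likelihood ratio test for the coefficients of a generalized single-index model holds its level better than the plug-in Wald test. First-order theory cannot separate them. We expand the level errors of both tests, and of the score test, when the link is fitted by an unpenalized spline of order $m\ge4$ on $K$ equal intervals. Here $K$ is deterministic and lies between two powers of $n$ with exponents in $(1/(4m),1/3)$. We assume an identified model with smooth link and design, an index density bounded away from zero, and Cramér's condition. If $K$ grows at least at the estimation-optimal rate $n^{1/(2m+1)}$, the errors of the score, likelihood ratio and Wald tests are asymptotically in the ratio $0:1:2$, whatever the response family, null hypothesis or parametrization. The common unit is a weighted mean squared error for the derivative of the link. Twice the likelihood ratio statistic minus the Wald statistic removes this leading error.

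**Keywords:** Generalized single-index models; regression splines; profile likelihood; Wald test; Edgeworth expansion

**AMS classification:** 62F03; 62G20; 62E20

## 1. Introduction

A generalized single-index model (GSIM) keeps the exponential family and linear predictor of a generalized linear model, but leaves the link to be estimated. Given covariates $X=x$, the response has density

$$f(y\mid x)=\exp\Big\{\frac{y\eta(x)-b(\eta(x))}{\varphi}+c(y;\varphi)\Big\},\tag{1}$$

where $\eta(x)$ is an unknown smooth function of $x^T\beta$.

Zhang and Huang (2016) proposed a profile likelihood ratio test (PLRT) for $\beta$ based on spline fits, and derived its $\chi^2$ limit for a fixed set of knots. The Wald test has the same limit, yet it over-rejected noticeably more in their simulations. They conjectured that noise in the fitted link corrupts the plug-in variance, and suggested looking for a Bartlett-type correction. They also used the same smoothing for testing as for fitting, whereas Zhang, Huang and Lv (2010) undersmooth. To assess any of this, one needs the leading term of the level error.

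We obtain that term for regression splines, under the smoothness, design and Cramér conditions in the Appendix. For cubic splines on $K\asymp n^\gamma$ intervals with $1/9\le\gamma<1/3$, the result is

$$P(\text{reject a true }H_0)=\alpha+\{j+o(1)\}\,b_n,\qquad 0<b_n\asymp K^3/n,$$

with $j=0$ for the score test, $j=1$ for the PLRT and $j=2$ for the Wald test. No such universal ratio exists in parametric models, where the leading Wald error depends on how the hypothesis is written (Phillips and Park 1988).

The mechanism is easiest to see for one parameter with efficient information $I$. Error in the estimated derivative of the link adds a quantity $\Omega$ to the variance of the profile score $\bar Z$. It adds the same $\Omega$ to the plug-in information. To this order it adds nothing to the curvature of the profile likelihood. The three statistics therefore behave like

$$\frac{\bar Z^2}{I+\Omega},\qquad \frac{\bar Z^2}{I},\qquad \frac{\bar Z^2(I+\Omega)}{I^2},$$

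and their scales are $(1+\Omega/I)^j$ for $j=0,1,2$.

This sketch discards random terms of order $n^{-1/2}$, while $\Omega$ can be as small as $n^{-2/3}$. The proof must show that the discarded terms have a smaller effect on the level than $\Omega$ does.

## 2. Related methods

### 2.1. First-order theory

Semiparametric profile likelihood theory is due to Severini and Wong (1992) and Murphy and van der Vaart (2000), and we use their least favourable curves. For single-index models, Liang et al. (2010) study kernel-based profile tests. Andresen (2014) gives finite-sample bounds for a wavelet sieve of dimension $K$, and a Wilks theorem when $K^5/n\to0$. Xu et al. (2026) construct an exact conditional score test for Gaussian covariates, and note that Wald regions may undercover. These works do not identify the leading level error of the PLRT or the Wald test.

### 2.2. Higher-order theory

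Nishiyama and Robinson (2000) and Cattaneo et al. (2022) derive Edgeworth expansions for average derivative estimators, which are explicit U-statistics. Dalalyan, Golubev and Tsybakov (2006) show that the second-order risk for a shift parameter in white noise is governed by the risk for the derivative of the signal. Our $\Omega$ is an analogue of their term.

Two ideas from econometrics are also close. First, with many nuisance terms a degenerate U-statistic inflates the score variance, and a suitably normalized score test is unaffected (Kleibergen 2002; Newey and Windmeijer 2009; Cattaneo, Jansson and Newey 2018). Second, in normal linear regression the likelihood ratio statistic is approximately the average of the score and Wald statistics (Rothenberg 1984). We know of no earlier proof that these effects determine the level errors of likelihood tests in a single-index model.

## 3. Model and main results

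### 3.1. Model and estimation

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$ following (1), with empirical measure $P_n$. Let $\theta\in\Theta\subset\mathbb R^p$ parametrize the direction $\beta(\theta)$. Let $u_\theta(x)\in[0,1]$ be a known increasing transformation of $x^T\beta(\theta)$, such as an affine map or a distribution function. The true canonical parameter is $g_0(u_{\theta_0}(X))$.

Let $\mathcal S$ be the splines of fixed order $m\ge4$ on $K$ equal subintervals of $[0,1]$. Cubic splines have $m=4$. Write $N=(N_s)$ for the B-splines and $B=\sqrt K N$. Throughout, $K$ is deterministic and

$$n^{\gamma_1}\le K\le n^{\gamma_2}\quad\text{for some }\ \frac1{4m}<\gamma_1\le\gamma_2<\frac13.\tag{2}$$

Put $\ell(\theta,g)=nP_n[Yg(u_\theta)-b(g(u_\theta))]$. Let $\hat g_\theta$ maximize it over the splines with values in a fixed compact interval $\mathcal E$, and set $pl(\theta)=\ell(\theta,\hat g_\theta)$. This corresponds to Zhang and Huang's criterion with zero penalty. The plug-in Fisher information for $\theta$, after eliminating the spline coefficients, is

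$$\hat J(\theta)=P_n[\hat w\hat a\hat a^T]-P_n[\hat w\hat aB^T]\,P_n[\hat wBB^T]^{-1}P_n[\hat wB\hat a^T],\tag{3}$$

where $B=B(u_\theta)$, $\hat w=b''(\hat g_\theta(u_\theta))$ and $\hat a=\hat g_\theta'(u_\theta)\nabla u_\theta$.

Consider $H_0:\mathcal M(\theta)=0$, where $\mathcal M$ is smooth, $\mathbb R^r$-valued, and has Jacobian $M$ of rank $r$ at $\theta_0$. Let $\hat\theta$ and $\tilde\theta$ be the unrestricted and restricted maximizers of $pl$, and let $\hat M$ be the Jacobian at $\hat\theta$. The score, PLRT and Wald statistics are

$$T_0=\frac{\nabla pl(\tilde\theta)^T\hat J(\tilde\theta)^{-1}\nabla pl(\tilde\theta)}{n\hat\varphi},\qquad T_1=\frac{2\{pl(\hat\theta)-pl(\tilde\theta)\}}{\hat\varphi},$$

$$T_2=\frac{n}{\hat\varphi}\,\mathcal M(\hat\theta)^T\{\hat M\hat J(\hat\theta)^{-1}\hat M^T\}^{-1}\mathcal M(\hat\theta).$$

Here $\hat\varphi$ is either the known dispersion or $\hat\varphi(\hat\theta)$, where $\hat\varphi(\theta)$ is the Pearson estimate from the fit $(\theta,\hat g_\theta)$. Where a statistic is undefined, it may be given any value.

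### 3.2. Large sample properties

Write $U=u_{\theta_0}(X)$, $\dot u=\nabla u_\theta(X)|_{\theta_0}$ and $w=b''(g_0(U))/\varphi$. Let $\xi(u)$ and $\Xi(u)$ be the mean and covariance of $\dot u$ given $U=u$. The efficient information is $I=E[w\,g_0'(U)^2\,\Xi(U)]$.

Define the least favourable curve by $b'(g_\theta(u))=E(Y\mid u_\theta=u)$. Then $\ell^*(\theta)=\ell(\theta,g_\theta)$ is a correctly specified parametric log-likelihood, and $Z=\nabla\ell^*(\theta_0)/(\varphi\sqrt n)$ has covariance $I$.

Let $f_\theta$ be the density of $u_\theta(X)$, and put $\omega_\theta=b''(g_\theta)f_\theta/\varphi$. Let $\Pi_\theta$ be the projection onto $\mathcal S$ in $L^2(\omega_\theta)$, and let $\delta_\theta=\Pi_\theta g_\theta-g_\theta$ be the approximation error. With $B$ and $B'$ evaluated at $U$, set

$$H=E[wBB^T],\qquad A_k=E[w\dot u_kB'B^T],\qquad R_k=\dot u_kB'-A_kH^{-1}B,$$

and $\Sigma_{kl}=E[wR_k^TH^{-1}R_l]$ for $k,l\le p$. The expansions involve

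$$\Omega=\frac{\Sigma}{n}+E[w\,\delta_{\theta_0}'(U)^2\,\dot u\dot u^T],\qquad \mu=-\frac{\sqrt n}{2}\,\nabla_\theta\!\int\delta_\theta^2\,\omega_\theta\,\Big|_{\theta_0}.$$

The two parts of $\Omega$ are a weighted variance and a weighted squared bias for $\hat g'$. The vector $\mu$ is the bias that spline approximation induces in the score. The relevant scales are

$$\nu=K^3/n+K^{2-2m}+nK^{-4m},\qquad \Delta=\nu K^{-1/2}+\nu^{3/2}.$$

By (2), both $\nu$ and $\Delta/\nu$ are $O(n^{-c})$ for some $c>0$.

Call an event *overwhelming* if its complement has probability $O(n^{-A})$ for every $A$. As in random matrix theory, write $V\prec v$, or $V=O_\prec(v)$, if $|V|\le n^\kappa v$ is overwhelming for every $\kappa>0$.

**Result 1 (Profile score).** *Under (2) and A1–A2, there is a random vector $D\prec\sqrt\nu$, not depending on $\theta$, such that uniformly in a neighbourhood of $\theta_0$,*

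$$\frac{\nabla pl(\theta)-\nabla\ell^*(\theta)}{\varphi\sqrt n}=D+O_\prec\{\Delta(1+\sqrt n|\theta-\theta_0|)\}.$$

*Moreover, $E[(Z+D)(Z+D)^T]=I+\Omega+\mu\mu^T+O(\Delta)$.*

**Result 2 (Plug-in information).** *Under the same conditions, for any random $\theta$ with $\theta-\theta_0\prec n^{-1/2}$,*

$$\hat J(\theta)/\varphi=I+\Omega+L_1+O_\prec(\Delta),\qquad \hat\varphi(\theta)/\varphi=1+L_2+O_\prec(\Delta).$$

*Each $L_i$ is a fixed linear function of $\theta-\theta_0$ plus a centred sample mean. Every moment of the summands is bounded in $n$.*

### 3.3. Level errors of the three tests

Let $c_\alpha$ be the upper $\alpha$ quantile of $\chi^2_r$, and let $d_r$ be its density. Put

$$\Lambda=I^{-1}M^T(MI^{-1}M^T)^{-1}MI^{-1},\qquad \mathrm{err}_j=P(T_j>c_\alpha)-\alpha.$$

**Proposition 1 (Level expansion).** *Suppose that (2), A1–A4 and $H_0$ hold, and fix $\alpha\in(0,1)$. There is $c>0$ such that, for $j=0,1,2$,*

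$$\mathrm{err}_j=\frac{c_\alpha d_r(c_\alpha)}{r}\big\{j\operatorname{tr}(\Lambda\Omega)+\mu^T\Lambda\mu\big\}+O(\nu n^{-c}).\tag{4}$$

*The statistic $2T_1-T_2$ satisfies (4) with $j=0$.*

To compare the terms of (4), define

$$Q=E[w\,g_0^{(m)}(U)^2\,\dot u^T\Lambda\dot u],\qquad \zeta=\nabla_\theta\!\int(g_\theta^{(m)})^2\omega_\theta\,\Big|_{\theta_0}.$$

**Proposition 2 (The factor of two).** *Assume the conditions of Proposition 1.*

*(a) Suppose either that $K^{2m+1}/n$ is bounded away from zero, or that $K^{2m+2}/n\to\infty$ and $Q>0$. Then $\mathrm{err}_1$ is eventually positive, and*

$$\mathrm{err}_1\asymp \frac{K^3}{n}+K^{2-2m},\qquad \frac{\mathrm{err}_2}{\mathrm{err}_1}\to2,\qquad \frac{\mathrm{err}_0}{\mathrm{err}_1}\to0.$$

*The level error of $2T_1-T_2$ is also $o(\mathrm{err}_1)$.*

*(b) Among the sequences in (a), the smallest order of $\mathrm{err}_1$ and $\mathrm{err}_2$ is $n^{-(2m-2)/(2m+1)}$. It is attained exactly when $K\asymp n^{1/(2m+1)}$.*

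*(c) If $K^{2m+2}/n\to0$ and $\zeta^T\Lambda\zeta>0$, then both ratios in (a) tend to $1$ instead.*

**Remark 1.** The rate in (b) is also the usual optimal rate for estimating the link with these splines. Undersmoothing therefore worsens the order of the level error of both tests. For cubic splines, the best order in (b) is $n^{-2/3}$.

**Remark 2.** The statistic $2T_1-T_2$ is a Bartlett-type correction that uses only the two fits already computed. It differs from $T_1$ by $o_P(1)$ under $H_0$, so it has the same limiting power against contiguous alternatives.

**Remark 3.** For a given index map, the leading term in (4) does not depend on the coordinates for $\theta$ or on the function $\mathcal M$ describing the null. A fixed smooth reparametrization cannot remove the excess error of the Wald test.

## 4. Comparison with published simulations

The table averages the excess rejection rates at the 5% level over all cells of the two Type 1 error tables in Zhang and Huang (2016). The excess rates are in percentage points.

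| Responses | Cells | PLRT | Wald | Ratio |
|---|---|---|---|---|
| Continuous | 16 | 1.56 | 3.06 | 1.96 |
| Binary | 12 | 1.35 | 2.55 | 1.89 |

Those experiments use a data-driven penalty and designs outside our assumptions. The agreement with Proposition 2 is suggestive, but is not implied by it.

## 5. Discussion

In the setting of Proposition 2(a), Zhang and Huang's explanation accounts for exactly half of the Wald test's leading error. That half comes from the plug-in information. The other half comes from extra variance in the score, which the PLRT shares.

We have not treated roughness penalties, data-driven $K$, or index densities that vanish at the ends of the spline range. We also claim only that $2T_1-T_2$ removes the leading error, not that it achieves the $O(n^{-2})$ accuracy of a parametric Bartlett correction.

## Appendix

Here *smooth* means having bounded derivatives of every order, and $\mathcal N$ is a ball centred at $\theta_0$.

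**A1.** $\Theta$ is compact and convex, with $\theta_0$ in its interior. The map $\theta\mapsto u_\theta(x)\in[0,1]$ is smooth, uniformly in $x$. The density $f_\theta(u)$ is smooth and bounded away from zero on $[0,1]\times\mathcal N$.

**A2.** The range of $g_0$ lies in the interior of $\mathcal E$, and $\mathcal E$ lies in the interior of the natural parameter space. The functions $E(Y\mid u_\theta=u)$ and $E(Y^2\mid u_\theta=u)$ are smooth on $[0,1]\times\mathcal N$. The functions $g_0$, $\xi$ and $g_0'\Xi$ are smooth on $[0,1]$.

**A3.** $I$ is positive definite. Outside each neighbourhood of $\theta_0$, $E\operatorname{Var}\{g_0(U)\mid u_\theta(X)\}$ is bounded away from zero.

**A4.** The efficient score $\psi=\varphi^{-1}\{Y-b'(g_0(U))\}g_0'(U)\{\dot u-\xi(U)\}$ satisfies $\limsup_{|\lambda|\to\infty}|Ee^{i\lambda^T\psi}|<1$.

Given A3, the Riemann–Lebesgue lemma yields A4 if $Y$ has a Lebesgue density, or if $\dot u$ has a density given $U$. The second case allows binary and count responses.

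The smoothness and density requirements hold in the following examples, in any dimension.

- $X$ has a smooth density on $\mathbb R^{p+1}$, positive inside a compact convex support. The index is transformed by its distribution function, and the smooth link is constant near both ends.
- $X=(V,V(1-V)W^T)^T$, with $V$ uniform on $[0,1]$ and $W$ bounded and independent of $V$. The index is $u_\theta=V+V(1-V)\theta^TW$ with $|\theta^TW|\le1/2$, and the smooth link is arbitrary.

## Supplemental material: proofs

### S1. Preliminaries

Dividing $Y$ and $b$ by $\varphi$, we may take $\varphi=1$. Write $O=(X,Y)$, let $P$ integrate over a fresh observation, and put $\mathbb G_n=\sqrt n(P_n-P)$. Dots denote $\theta$-derivatives and primes denote $u$-derivatives. The subscript $\theta_0$ is dropped.

Put $\eta_\theta=g_\theta(u_\theta)$, $\varepsilon_\theta=Y-b'(\eta_\theta)$, $w_\theta=b''(\eta_\theta)$ and $H_\theta=\int BB^T\omega_\theta$. Given $X$, the response is uniformly sub-exponential. With $\rho=\sqrt{K/n}$ and $\sigma=\rho+K^{-m}$, we repeatedly use

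$$K\sigma+\sqrt n\,\sigma^2\le C\sqrt\nu,\qquad K/\sqrt n\le\sqrt{\nu/K}.\tag{5}$$

Let $a_\theta=\nabla\eta_\theta=g_\theta'(u_\theta)\dot u_\theta+\dot g_\theta(u_\theta)$. For smooth $\phi$, we have $E[\varepsilon_\theta\phi(u_\theta)]=0$. Differentiating at $\theta_0$ gives $E(a\mid U)=0$. Hence $a=g_0'(U)\{\dot u-\xi(U)\}$, $\psi=\varepsilon a$ and $Z=\mathbb G_n\psi$.

For small $t$, A1 gives $0\le u_{\theta_0+t}\le U+\dot u^Tt+C|t|^2$. Taking $t$ to be a small negative multiple of $\dot u$ shows that $|\dot u|^2\le CU$. Likewise $|\dot u|^2\le C(1-U)$. So the smooth functions $\xi$ and $\chi=\omega g_0'\Xi$ vanish at $0$ and $1$. For any $C^1$ function $e$, it follows that

$$P[wa\,e'(U)\dot u^T]=\int e'\chi=-\int e\chi'.\tag{6}$$

We use these standard spline facts (DeVore and Lorentz 1993, Chapter 5).

- The $N_s$ are nonnegative, sum to one, and have supports of length at most $m/K$. Also $|N_s^{(j)}|\le CK^j$ almost everywhere for $j\le3$.
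- The eigenvalues of $\int BB^T$ lie in $[c,C]$.
- There is a linear projection $\mathcal Q$ onto $\mathcal S$ such that the coefficient of $N_s$ in $\mathcal QF$ is bounded by $C\sup_{\operatorname{supp}N_s}|F|$.

If a positive definite matrix has bounded bandwidth and eigenvalues in $[c,C]$, the entries of its inverse decay geometrically away from the diagonal, at a uniform rate (Demko 1977). Thus $\|H_\theta^{-1}\|_{\infty\to\infty}\le C$. The $\theta$-derivatives of $H_\theta$ are banded and bounded. Since $\Pi_\theta F=B^TH_\theta^{-1}\int BF\omega_\theta$, the operator $\Pi_\theta$ and its $\theta$-derivatives map $F$ to splines whose $j$th derivatives are at most $CK^j\|F\|_\infty$.

Let $\pi_j$ be the $1$-periodic Bernoulli function of degree $j$, divided by $j!$. It has mean zero, and $\pi_m'=\pi_{m-1}$. Part (b) below follows the idea of Barrow and Smith (1978).

**Lemma 1.** *Uniformly in $\theta\in\mathcal N$:*

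*(a) For $j\le3$, $\delta_\theta^{(j)}$ and its $\theta$-derivatives are $O(K^{j-m})$ in supremum norm. For smooth $\phi$, $\int\delta\phi\,\omega=O(K^{-2m})$.*

*(b) For $j=0,1$, $\|\delta_\theta^{(j)}+K^{j-m}g_\theta^{(m)}\pi_{m-j}(K\cdot)\|_2\le CK^{j-m-1/2}$. Also $\|\Pi(\delta'\xi)\|_2\le CK^{1/2-m}$.*

*(c) $\|A_k+A_k^T\|\le C$ and $\|\Sigma\|\le CK^3$. Under A3, $\lambda_{\min}(\Sigma)\ge cK^3$.*

*Proof.* (a) Write $\delta_\theta=(\Pi_\theta-1)(1-\mathcal Q)g_\theta$. The operator $\mathcal Q$ commutes with $\theta$-derivatives, and local Taylor expansion bounds $(1-\mathcal Q)g_\theta$ and its derivatives. For the second claim, orthogonality lets us replace $\phi$ by $\phi-\mathcal Q\phi$.

(b) The translates of an interior B-spline sum to one, so $\int N_s\pi_j(K\cdot)=0$. For Lipschitz $\phi$, the integral $\int N_s\phi\,\pi_j(K\cdot)\omega_\theta$ is therefore $O(K^{-2})$. For the $O(1)$ boundary B-splines it is $O(K^{-1})$. Hence

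$$\|\Pi_\theta\{\phi\,\pi_j(K\cdot)\}\|_2\le CK^{-1/2}.\tag{7}$$

The function $u^m/m!-K^{-m}\pi_m(Ku)$ belongs to $\mathcal S$. Put $y=K^{-m}g_\theta^{(m)}\pi_m(K\cdot)$. By Taylor expansion, on each interval of length $O(1/K)$ the function $g_\theta-y$ is within $O(K^{-m-1})$ of a spline, with derivatives within $O(K^{-m})$. The same two bounds then hold for $(\Pi_\theta-1)(g_\theta-y)$.

Now $\delta_\theta=(\Pi_\theta-1)(g_\theta-y)+\Pi_\theta y-y$. The first claim follows from (7) and the inequality $\|F'\|_2\le CK\|F\|_2$ on $\mathcal S$. A second use of (7) gives the other claim.

(c) Integration by parts gives $A_k+A_k^T=\int(BB^T)'\xi_k\omega=-\int BB^T(\xi_k\omega)'$, which is bounded. The upper bound on $\Sigma$ follows from $E[wR_kR_k^T]\le E[w\dot u_k^2B'B'^T]$, whose norm is $O(K^2)$.

Conditioning on $U$ gives $\Sigma\ge E[w\,\Xi(U)B'^THAT^{}B']$ with $HAT=H^{-1}$, that is, $\Sigma\ge E[w\,\Xi(U)\,B'^TH^{-1}B']$. Write $u=\sum_s t_sN_s(u)$, with $t_s\in\operatorname{supp}N_s$ the Greville points. Then $\sum_s(t_s-u)N_s'(u)=1$, so $|B'(u)|^2\ge cK^3$. Finally, $E\,\Xi(U)\ge cI$. ∎

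We need two probability bounds.

*Sample means.* Suppose that $F(O;\theta,v)$ depends on $v$ only through $v^TB(u_\theta)$ and $v^TB'(u_\theta)$. Suppose also that, for $\theta\in\mathcal N$ and $v$ in a bounded cube, it is bounded by $A(1+Y^2)$ with $A\ge n^{-C}$, and has Lipschitz constant $n^C(1+Y^2)$. Then, uniformly in $(\theta,v,s)$,

$$(P_n-P)[FN_s(u_\theta)]\prec A\rho/K,\qquad (P_n-P)F\prec A\rho.\tag{8}$$

Indeed, Rosenthal's inequality bounds each $L^q$ norm of the first quantity by $C_qA(nK)^{-1/2}$. That quantity depends on boundedly many parameters, so a net of polynomial size gives uniformity. Summing over $s$ gives the second bound.

The first bound also holds with $N_s'/K$ or $|N_s'|/K$ in place of $N_s$. If $F$ does not involve $v$, the same argument gives $(P_n-P)F\prec An^{-1/2}$.

*Degenerate kernels.* Call a symmetric kernel $h$ with $E[h(O_1,O_2)\mid O_1]=0$ *of order $j$* if its operator norm on $L^2(P)$ is $O(K^j)$ and, for every $q$,

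$$\|h\|_q\le C_qK^{j+1},\qquad \|E(h^2\mid O_1)^{1/2}\|_q\le C_qK^{j+1/2}.$$

The spline facts give these size bounds for

$$F_1(O_1)F_2(O_2)\,B^{(j_1)}(u_\theta(X_1))^T\,\mathsf M\,B^{(j_2)}(u_\theta(X_2))$$

whenever $|F_i|\le C(1+|Y|)$ and $\|\mathsf M\|\le CK^{j-j_1-j_2}$.

For $q\ge4$, apply Rosenthal's inequality conditionally on one observation, and then Burkholder's inequality. This gives

$$\Big\|\sum_{l=2}^kh(O_1,O_l)\Big\|_q+k^{-1/2}\Big\|\sum_{i<l\le k}h(O_i,O_l)\Big\|_q\le C_qK^j\big(\sqrt{kK}+k^{1/4}K\big).\tag{9}$$

For $k=n$, the first term on the right dominates.

### S2. Proof of Result 1

Every spline has the form $g_\theta+e$ with $e=\delta_\theta+v^TB$. Put $\mathcal D(\eta,e)=b(\eta+e)-b(\eta)-b'(\eta)e$ and $S_\theta=P_n[\varepsilon_\theta B(u_\theta)]$. Since $\delta_\theta$ is orthogonal to $\mathcal S$,

$$\{\ell(\theta,g_\theta+e)-\ell^*(\theta)\}/n=G(\theta,v)-\Gamma(\theta,v),$$

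where

$$G=P_n[\varepsilon_\theta\delta_\theta(u_\theta)]-\tfrac12\int\delta_\theta^2\omega_\theta+v^TS_\theta-\tfrac12v^TH_\theta v,$$

$$\Gamma=(P_n-P)\mathcal D(\eta_\theta,e(u_\theta))+\int\{\mathcal D(g_\theta,e)-\tfrac12b''(g_\theta)e^2\}f_\theta.$$

The maximizer of $G$ in $v$ is $v_\theta=H_\theta^{-1}S_\theta$. As $ES_\theta=0$ for all $\theta$, (8) gives

$$|v_\theta|_\infty\prec n^{-1/2},\qquad |\dot S_\theta|_\infty+|\dot v_\theta|_\infty\prec Kn^{-1/2}.\tag{10}$$

*Step 1: removing $\Gamma$.* Suppose $|v|_\infty\prec\sigma/\sqrt K$. Then $\|e^{(j)}\|_\infty\prec K^j\sigma$. The total $\theta$-derivative of $\mathcal D(\eta_\theta,e(u_\theta))$ is $O_\prec(K\sigma^2)$. In the integral term of $\Gamma$, $u$ is fixed, so differentiation in $\theta$ costs no factor $K$. By (8),

$$|\partial_v\Gamma|_\infty\prec\sigma^2/\sqrt K,\qquad |\partial_\theta\Gamma|\prec K\rho\sigma^2+\sigma^3.$$

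On an overwhelming event, for all $\theta\in\mathcal N$, the map $v\mapsto v_\theta-H_\theta^{-1}\partial_v\Gamma(\theta,v)$ sends the cube $|v-v_\theta|_\infty\le\sigma/\sqrt K$ into itself. By Brouwer's theorem it has a fixed point $\hat v_\theta$, and

$$|\hat v_\theta-v_\theta|_\infty\prec\sigma^2/\sqrt K.\tag{11}$$

This is a stationary point of the likelihood in $v$. The likelihood is strictly concave because, by (8), the empirical Gram matrix is positive definite. The corresponding spline takes values inside $\mathcal E$, so it equals $\hat g_\theta$. It is differentiable in $\theta$ by the implicit function theorem.

Put $\bar G(\theta)=G(\theta,v_\theta)$. By (10) and (11), changing $\hat v_\theta$ to $v_\theta$ changes $\partial_\theta G$ by $O_\prec\{(K\rho+\sigma)\sigma^2\}$. The envelope theorem and (5) give

$$n^{-1/2}\nabla(pl-\ell^*)-\sqrt n\,\nabla\bar G\prec\sqrt n(K\rho\sigma^2+\sigma^3)\le C\Delta.\tag{12}$$

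*Step 2: $\bar G$ is almost linear.* We have

$$\bar G(\theta)=P_n[\varepsilon_\theta\delta_\theta(u_\theta)]-\tfrac12\int\delta_\theta^2\omega_\theta+\frac1{2n^2}\sum_{i,l}k_\theta(O_i,O_l),$$

where $k_\theta(O_1,O_2)=\varepsilon_{\theta,1}\varepsilon_{\theta,2}B(u_{\theta,1})^TH_\theta^{-1}B(u_{\theta,2})$. We bound the Hessian term by term.

- The first term is centred for every $\theta$. Its Hessian is $O_\prec(K^{2-m}n^{-1/2})$.
- The second has Hessian $O(K^{-2m})$, by Lemma 1(a).
- The kernel $k_\theta$ is degenerate for every $\theta$, so its $j$th derivatives are kernels of order $j$ for $j\le2$. By (9), the off-diagonal Hessian is $O_\prec(K^{5/2}/n)$.
- The diagonal has mean $(2n)^{-1}\operatorname{tr}\{H_\theta^{-1}\int\operatorname{Var}(Y\mid u_\theta=u)BB^Tf_\theta\}$, whose derivatives are $O(K/n)$ by A2. Its centred $j$th derivatives are $O_\prec(K^{j+1}n^{-3/2})$.

Since $B''$ is Lipschitz, a net makes these bounds uniform. Thus $\sup_{\mathcal N}\|\nabla^2\bar G\|\prec\Delta$.

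The same decomposition gives $\sqrt n\,\nabla\bar G(\theta_0)=D+O_\prec(\Delta)$, where

$$D=\bar\mu+\mathbb G_n\psi^\dagger+n^{-3/2}\sum_{i<l}h(O_i,O_l).\tag{13}$$

Here $\bar\mu=\mu+O(K/\sqrt n)$ is deterministic, $h=\nabla k_\theta|_{\theta_0}$, and

$$\psi^\dagger=\varepsilon\,\delta'(U)\dot u+\varepsilon\,\dot\delta(U)-wa\,\delta(U).$$

Each term in (13) is $O_\prec(\sqrt\nu)$. With (12), this proves the first claim.

*Step 3: second moments.* Use $E(a\mid U)=0$, $E(\varepsilon\mid X)=0$, (6) and Lemma 1(a). They give

$$E[\psi\psi^{\dagger T}]=-\int\delta\chi'=O(K^{-2m}),\qquad E[\psi^\dagger\psi^{\dagger T}]=E[w\delta'^2\dot u\dot u^T]+O(K^{1-2m}).$$

In $h_k$, the terms that differentiate $\varepsilon_\theta$ or $H_\theta^{-1}$ have $L^2$ norm $O(\sqrt K)$. In the other terms, substitute $\dot u_kB'=R_k+A_kH^{-1}B$ and apply Lemma 1(c). Then

$$h_k=\varepsilon_1\varepsilon_2\{R_k(X_1)^TH^{-1}B(U_2)+R_k(X_2)^TH^{-1}B(U_1)\}+O_{L^2}(\sqrt K).$$

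Since $E[wR_kB^T]=0$, we get $E[hh^T]=2\Sigma+O(K^2)$. So the last term of (13) has covariance $\Sigma/n+O(K^2/n)$. It is uncorrelated with all sample means. Adding these contributions proves the second claim. ∎

### S3. Proof of Result 2

Put $v_0=v_{\theta_0}$, $e_0=\delta+v_0^TB$ and $z=e_0'(U)\dot u$. In supremum norm, $e_0\prec\sigma$ and $z\prec\sqrt\nu$. By (10), (11) and Lemma 1(a), for $j=0,1$ and uniformly in $X$,

$$(\hat g_\theta-g_\theta)^{(j)}(u_\theta)-e_0^{(j)}(U)\prec K^j(\sigma^2+K\sigma n^{-1/2})\le C\Delta.$$

Adding a spline in $u_\theta$ to $\hat a$ does not change (3). We add $\dot g_\theta+\dot\delta_\theta=\partial_\theta(\Pi_\theta g_\theta)$ and keep the name $\hat a$. Uniformly in $X$,

$$\hat a=a_\theta+z+\dot\delta(U)+O_\prec(\Delta),\qquad \hat w=w_\theta+b'''(\eta)e_0(U)+O_\prec(\Delta).$$

*The first term of (3).* Multiply out. In the terms containing $e_0$, $z$ or $\dot\delta$, replace $P_n$ by $P$, at a cost $O_\prec(\rho\sqrt\nu)$ by (8). Since $P[wa\dot\delta^T]=0$,

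$$P_n[\hat w\hat a\hat a^T]=P_n[w_\theta a_\theta a_\theta^T]+P[b'''(\eta)e_0aa^T+waz^T+wza^T]+P[wzz^T]+O_\prec(\Delta).$$

Taylor expansion writes the first term as $I$, plus a term of the form $L_1$, plus $O_\prec(1/n)$. By (6) and A2, the second equals $\int e_0\Phi\,\omega$ for a fixed smooth matrix function $\Phi$. Lemma 1(a) gives

$$\int e_0\Phi\,\omega=P_n[\varepsilon\,(\Pi\Phi)(U)]+O(K^{-2m}).\tag{14}$$

The function $\Pi\Phi$ is uniformly bounded, so this sample mean also has the required form.

*The second term of (3).* By (8), $P_n[\hat wBB^T]=H+O_\prec(\sigma)$ in operator norm. In $P_n[\hat wB\hat a^T]$ we make three replacements, measuring the errors in Euclidean norm.

- Replacing $\hat w\hat a$ by $w(a+z)$ costs $O_\prec(\sigma+\Delta)$.
- Replacing $B(u_\theta)$ by $B(U)$ costs $O_\prec(K/\sqrt n)$.
- Replacing $P_n$ by $P$ costs $O_\prec(\rho)$.

Each cost is $O_\prec(\Delta/\sqrt\nu)$. Also $P[wBa^T]=0$ and $P[wBz^T]\prec\sqrt\nu$. Up to $O_\prec(\Delta)$, the second term of (3) therefore turns $P[wzz^T]$ into $P[wz^\perp z^{\perp T}]$, where

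$$z_k^\perp=R_k^Tv_0+\{\delta'(U)\dot u_k-\Pi(\delta'\xi_k)(U)\}$$

is the residual of $z_k$ after weighted projection onto the splines.

By Lemma 1(b), the terms in braces contribute $E[w\delta'^2\dot u\dot u^T]+O(K^{1-2m})$. The cross terms have the form $y^Tv_0$, with $y$ deterministic and $|y|\le CK^{2-m}$. By Rosenthal's inequality they are $O_\prec(K^{2-m}n^{-1/2})$.

The remaining term is $v_0^TE[wR_kR_l^T]v_0$. Written as a double sum over observations, its diagonal is $\Sigma_{kl}/n+O_\prec(K^3n^{-3/2})$. Its off-diagonal part has a kernel of order $2$, and so is $O_\prec(K^{5/2}/n)$. Hence $P[wz^\perp z^{\perp T}]=\Omega+O_\prec(\Delta)$, which proves the expansion of $\hat J$.

*The dispersion.* Let $F(y,\eta)=\{y-b'(\eta)\}^2/b''(\eta)$, so that $EF(Y,\eta)=1$. The degrees of freedom factor is $1+O(K/n)$. Taylor expansion and (8) give

$$\hat\varphi(\theta)=P_nF(Y,\eta_\theta)+P[\partial_\eta F(Y,\eta)e_0(U)]+O_\prec(\Delta).$$

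Since $E(\partial_\eta F\mid X)=-b'''(\eta)/b''(\eta)$ is a smooth function of $U$, (14) applies to the second term. A Taylor expansion of the first term completes the proof. ∎

### S4. An expansion for centred balls

The conditioning argument for high frequencies below is adapted from the Edgeworth theory of U-statistics (Bickel, Götze and van Zwet 1986).

**Lemma 2.** *Let $\psi_*$ be a fixed centred $\mathbb R^r$-valued function with identity covariance and all moments, satisfying Cramér's condition. Let*

$$V=\mu_n+\mathbb G_n\psi_n+n^{-3/2}\sum_{i<l}h(O_i,O_l),$$

*where $\mu_n$ is deterministic with $|\mu_n|\le C\sqrt\nu$, $\psi_n$ is centred, $\|\psi_n-\psi_*\|_q\le C_q\sqrt\nu$ for all $q$, and the components of $h$ have order $1$. Let $V^*\sim N(0,E[VV^T])$. Then, for some $c>0$ and uniformly for $x$ in compact subsets of $(0,\infty)$,*

$$P(|V|^2\le x)=P(|V^*|^2\le x)+O(\nu n^{-c}).$$

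*Proof.* Fix a small $\kappa>0$.

*Low frequencies: $|\lambda|\le n^\kappa$.* In this part, error terms omit a fixed power of $1+|\lambda|$. Write $\lambda^TV=\mu_\lambda+L+W$ for the constant, linear and quadratic parts. By (9),

$$Ee^{i\lambda^TV}=E\big[e^{iL}\{1+i(\mu_\lambda+W)-\tfrac12(\mu_\lambda+W)^2\}\big]+O(\nu^{3/2}).$$

Put $y_l=\exp\{i\lambda^T\psi_n(O_l)/\sqrt n\}-1$, $\phi=1+Ey_1$ and $\phi_*=\exp(-EL^2/2)$. For $0\le j\le4$, a cumulant expansion gives

$$\operatorname{Re}\phi^{n-j}=\phi_*+O(n^{-1}),\qquad \operatorname{Im}\phi^{n-j}=O(n^{-1/2}).$$

By degeneracy,

$$E[e^{iL}W]=n^{-3/2}\tbinom n2\phi^{n-2}E[\lambda^Th(O_1,O_2)y_1y_2].$$

Now $y_l=i\lambda^T\psi_n(O_l)/\sqrt n+O_{L^2}(1/n)$, and $h$ has operator norm $O(K)$. So $E[e^{iL}W]$ is $O(K/\sqrt n)$, and its imaginary part is $O(K/n)$.

In $E[e^{iL}W^2]$, classify the two index pairs.

- Equal pairs contribute $\phi_*EW^2+O(\nu n^{-1/2})$, since $E[|h|^2|y_1|]=O(K^3n^{-1/2})$.
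- Pairs sharing one index contribute $O\{\|E(hy_2\mid O_1)\|_2^2\}=O(K^2/n)$.
- Disjoint pairs contribute $O\{n|E(hy_1y_2)|^2\}=O(K^2/n)$.

Taking real parts and using (5),

$$\operatorname{Re}Ee^{i\lambda^TV}=\phi_*\{1-\tfrac12(\mu_\lambda^2+EW^2)\}+O(\Delta)=Ee^{i\lambda^TV^*}+O(\Delta).\tag{15}$$

*High frequencies: $n^\kappa\le|\lambda|\le n^\kappa/\nu$.* Put $\tau=\min(|\lambda|^2/n,1)$ and $k=\lceil n^\kappa/\tau\rceil\le n$. Given $O_{k+1},\dots,O_n$,

$$V=\text{constant}+n^{-1/2}\sum_{i\le k}\tilde\psi(O_i)+W_k,$$

where $\tilde\psi=\psi_n+n^{-1}\sum_{l>k}h(\cdot,O_l)$ and $W_k=n^{-3/2}\sum_{i<l\le k}h(O_i,O_l)$. By (9), $\|\tilde\psi-\psi_*\|_{L^2(P)}\prec\sqrt\nu$.

The standard deviation $(1-|Pe^{iF}|^2)^{1/2}$ of $e^{iF}$ is $1$-Lipschitz in the real function $F\in L^2(P)$. For $F=\lambda^T\psi_*/\sqrt n$ it is at least $c\sqrt\tau$, by nondegeneracy and Cramér's condition. On an overwhelming event, replacing $\psi_*$ by $\tilde\psi$ changes it by at most

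$$n^\kappa|\lambda|\sqrt{\nu/n}\le\sqrt\tau\,\max(n^\kappa\sqrt\nu,\;n^{2\kappa}K^{-3/2})=o(\sqrt\tau).$$

On that event, $|Pe^{i\lambda^T\tilde\psi/\sqrt n}|\le e^{-c\tau}$.

Next, (9) gives $\|\lambda^TW_k\|_q\le C_q|\lambda|n^{-3/2}(kK^{3/2}+k^{3/4}K^2)$. This is $O(\sqrt\nu+n^{\kappa-1/12})$ when $|\lambda|\le\sqrt n$, and $O(n^{2\kappa-1/2})$ otherwise. Expanding $e^{i\lambda^TW_k}$ to degree $q-1$ thus leaves an expected remainder $O(n^{-cq})$, with $c$ independent of $q$.

The expansion consists of polynomially many products of kernels, with polynomially bounded second moments. Each product involves at most $2q$ of $O_1,\dots,O_k$. On the event above, integrating out the others gives a factor at most $e^{-c\tau(k-2q)}\le e^{-cn^\kappa/2}$. The complementary event is handled by Cauchy–Schwarz. As $q$ is arbitrary, $Ee^{i\lambda^TV}=O(n^{-A})$ for every $A$, uniformly in this range.

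*Inversion.* Let $\varsigma$ be an independent random sign. Then $|\varsigma V|=|V|$, and $\varsigma V$ has characteristic function $\operatorname{Re}Ee^{i\lambda^TV}$. Let $\Upsilon$ be an independent vector with all moments whose characteristic function vanishes outside the unit ball.

Add $\nu n^{-\kappa}\Upsilon$ to both $\varsigma V$ and $V^*$. By (15) and the high-frequency bound, the resulting densities differ uniformly by $O(n^{C\kappa}\Delta)$. For small $\kappa$ this is $O(\nu n^{-c})$, and the same bound follows for the probabilities of bounded balls.

With overwhelming probability the added vector has length at most $\nu n^{-\kappa/2}$. Enlarging and shrinking the ball by this amount proves the lemma, because $V^*$ has a bounded density. ∎

### S5. Proof of Proposition 1

*Localization.* The admissible functions $g(u_\theta)$ have supremum-norm entropy $O(K\log n)$ at any fixed radius. Bernstein's inequality shows that, for any fixed tolerance, $\ell/n$ is uniformly within that tolerance of its mean with overwhelming probability.

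The Kullback–Leibler divergence of $g(u_\theta)$ from the truth is at least $cE\operatorname{Var}\{g_0(U)\mid u_\theta\}$. The pair $(\theta_0,\Pi g_0)$ is admissible under $H_0$ for large $n$, and its divergence tends to zero. By A3, both maximizers lie in any given neighbourhood of $\theta_0$ with overwhelming probability.

The statistics, the local assumptions and (4) are invariant under smooth changes of coordinates. Choose local coordinates in which $\theta_0=0$, $I=\mathrm{Id}$, and $H_0$ reads $\theta_{(1)}=0$, where $\theta_{(1)}$ is the first $r$ coordinates. Then $\Lambda$ is the projection onto those coordinates.

Put $t=\sqrt n\,\theta$ and $\Psi(t)=n^{-1/2}\nabla pl(\theta)$. Both maximizers satisfy $t^T\Psi(t)=0$. On a small ball, $-\nabla^2\ell^*/n\ge\mathrm{Id}/2$ with overwhelming probability. Result 1 then gives

$$|t|/2\le|Z|+|D|+O_\prec\{\Delta(1+|t|)\},$$

so $\hat t,\tilde t\prec1$.

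*Stochastic expansions.* Write $\bar Z=Z+D$. For $t\prec1$, Result 1 and a Taylor expansion of $\ell^*$ give

$$\Psi(t)=\bar Z-t+n^{-1/2}\{Z_2t+\tfrac12\mathcal T[t,t]\}+O_\prec(\Delta),\tag{16}$$

where $Z_2=n^{-1/2}\{\nabla^2\ell^*(0)+n\,\mathrm{Id}\}$ and $\mathcal T=E\nabla^3\ell^*(0)/n$.

Let $\mathbf A$ collect $Z$, $Z_2$ and $\sqrt n$ times the sample means in Result 2. It has fixed dimension. Write $V\simeq V'$ if

$$V-V'=n^{-1/2}q(\mathbf A)+O_\prec(\Delta)$$

for a homogeneous quadratic $q$ with bounded deterministic coefficients. In terms carrying the factor $n^{-1/2}$, we may replace $\bar Z$ by $Z$, because $\sqrt{\nu/n}\le\Delta$. The first-order conditions and (16) give

$$\hat t\simeq\bar Z,\qquad \tilde t\simeq(0,\bar Z_{(2)}),\qquad \Psi(\tilde t)\simeq(\bar Z_{(1)},0).$$

We claim that, for $j=0,1,2$,

$$T_j=y_j^T\{\mathrm{Id}+(j-1)\Omega_{11}+n^{-1/2}\mathsf L_j(\mathbf A)\}y_j+O_\prec(\Delta),\qquad y_j\simeq\bar Z_{(1)},\tag{17}$$

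where $\Omega_{11}$ is the leading $r\times r$ block of $\Omega$ and $\mathsf L_j$ is linear with bounded coefficients. By Result 2, division by $\hat\varphi$ only changes $\mathsf L_j$.

For $T_0$, we have $\Psi_{(2)}(\tilde t)=0$. Inverting the expansion in Result 2 gives (17).

For $T_1$, put $y=\hat t-\tilde t$. Integrate (16) along the segment from $\tilde t$ to $\hat t$, and use $\Psi(\hat t)=0$. This gives

$$\hat\varphi T_1=y^T\big\{\mathrm{Id}-n^{-1/2}(Z_2+\mathcal T[\hat t-y/3,\cdot])\big\}y+O_\prec(\Delta).$$

The terms involving $y_{(2)}\prec n^{-1/2}+\Delta$ are $O_\prec(\Delta)$, so (17) follows.

For $T_2$, write $\mathcal M(\theta)=\mathsf N(\theta)\theta_{(1)}$ with $\mathsf N$ smooth and invertible near $0$. The factor $\mathsf N(\hat\theta)$ cancels from $T_2$. It leaves $\hat\theta_{(1)}$ in place of $\mathcal M(\hat\theta)$, and in place of $\hat M$ a smooth function of $\hat\theta$ equal to $(\mathrm{Id},0)$ at $0$. Result 2 and two matrix inversions give (17).

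Taking a square root of the matrix in (17),

$$T_j=|V_j|^2+O_\prec(\Delta),\qquad V_j=\{\mathrm{Id}+\tfrac{j-1}2\Omega_{11}\}\bar Z_{(1)}+n^{-1/2}q_j(\mathbf A).\tag{18}$$

*Rejection probabilities.* The term $n^{-1/2}q_j(\mathbf A)$ is the sum of a constant $O(n^{-1/2})$, a degenerate U-statistic normalized as in Lemma 2 whose kernel has bounded moments, and an error $O_\prec(1/n)$. Discard that error. By (13), $V_j$ then satisfies the conditions of Lemma 2 with $\psi_*=\psi_{(1)}$.

The contribution of $q_j$ to the second moment is $O(\sqrt{\nu/n})$. Hence Result 1 gives

$$E[V_jV_j^T]=\mathrm{Id}+j\,\Omega_{11}+\mu_{(1)}\mu_{(1)}^T+O(\Delta).$$

For a small symmetric matrix $\mathsf E$,

$$P\{|N(0,\mathrm{Id}+\mathsf E)|^2>c_\alpha\}=\alpha+r^{-1}c_\alpha d_r(c_\alpha)\operatorname{tr}\mathsf E+O(\|\mathsf E\|^2).$$

Indeed, orthogonal invariance makes the linear term a multiple of the trace, and scalar $\mathsf E$ identifies the multiple. Apply Lemma 2 at $x=c_\alpha\pm n^\kappa\Delta$, with $\kappa$ small. Together with (18), this proves (4).

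Finally,

$$2|V_1|^2-|V_2|^2=|2V_1-V_2|^2-2|V_1-V_2|^2,\qquad |V_1-V_2|^2\prec\nu^2+1/n.$$

The vector $2V_1-V_2$ has the form (18) with $j=0$. This proves the claim for $2T_1-T_2$. ∎

### S6. Proof of Proposition 2

Let $\mathsf c_j=\int_0^1\pi_j^2>0$. The functions $\pi_j(K\cdot)^2$ are bounded and converge weakly to $\mathsf c_j$. By Lemma 1(b) and (c),

$$\operatorname{tr}(\Lambda\Omega)=\operatorname{tr}(\Lambda\Sigma)/n+\{\mathsf c_{m-1}Q+o(1)\}K^{2-2m},\qquad \operatorname{tr}(\Lambda\Sigma)\asymp K^3.$$

Similarly, $K^{2m}\int\delta_\theta^2\omega_\theta\to\mathsf c_m\int(g_\theta^{(m)})^2\omega_\theta$ for each $\theta\in\mathcal N$. The second derivatives are uniformly bounded by Lemma 1(a), so the gradients converge too. Thus

$$\mu=-\tfrac12\sqrt n\,K^{-2m}\{\mathsf c_m\zeta+o(1)\}.$$

In case (a), $nK^{-4m}=o(K^{2-2m})$. Hence $\operatorname{tr}(\Lambda\Omega)\asymp\nu\asymp K^3/n+K^{2-2m}$ and $\mu^T\Lambda\mu=o(\nu)$, and (4) gives the claims. Part (b) follows by minimizing $K^3/n+K^{2-2m}$. In case (c), $\mu^T\Lambda\mu\asymp\nu$ and $\operatorname{tr}(\Lambda\Omega)=o(\nu)$, so the three errors have the same leading term. ∎

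## References

Andresen, A. (2014). Finite sample analysis of profile M-estimation in the single index model. arXiv:1406.4052.

Barrow, D. L. and Smith, P. W. (1978). Asymptotic properties of best $L_2[0,1]$ approximation by splines with variable knots. *Quart. Appl. Math.* 36, 293–304.

Bickel, P. J., Götze, F. and van Zwet, W. R. (1986). The Edgeworth expansion for U-statistics of degree two. *Ann. Statist.* 14, 1463–1484.

Cattaneo, M. D., Farrell, M. H., Jansson, M. and Masini, R. (2022). Higher-order refinements of small bandwidth asymptotics for density-weighted average derivative estimators. Preprint.

Cattaneo, M. D., Jansson, M. and Newey, W. K. (2018). Alternative asymptotics and the partially linear model with many regressors. *Econometric Theory* 34, 277–301.

Dalalyan, A. S., Golubev, G. K. and Tsybakov, A. B. (2006). Penalized maximum likelihood and semiparametric second-order efficiency. *Ann. Statist.* 34, 169–201.

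Demko, S. (1977). Inverses of band matrices and local convergence of spline projections. *SIAM J. Numer. Anal.* 14, 616–619.

DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.

Kleibergen, F. (2002). Pivotal statistics for testing structural parameters in instrumental variables regression. *Econometrica* 70, 1781–1803.

Liang, H., Liu, X., Li, R. and Tsai, C.-L. (2010). Estimation and testing for partially linear single-index models. *Ann. Statist.* 38, 3811–3836.

Murphy, S. A. and van der Vaart, A. W. (2000). On profile likelihood. *J. Amer. Statist. Assoc.* 95, 449–465.

Newey, W. K. and Windmeijer, F. (2009). Generalized method of moments with many weak moment conditions. *Econometrica* 77, 687–719.

Nishiyama, Y. and Robinson, P. M. (2000). Edgeworth expansions for semiparametric averaged derivatives. *Econometrica* 68, 931–979.

Phillips, P. C. B. and Park, J. Y. (1988). On the formulation of Wald tests of nonlinear restrictions. *Econometrica* 56, 1065–1083.

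Rothenberg, T. J. (1984). Hypothesis testing in linear models when the error covariance matrix is nonscalar. *Econometrica* 52, 827–842.

Severini, T. A. and Wong, W. H. (1992). Profile likelihood and conditionally parametric models. *Ann. Statist.* 20, 1768–1802.

Xu, J., Jia, Y., Chen, Y. and Chen, X. (2026). Finite-smoothing efficiency and inference in single-index models. arXiv:2611.22384.

Zhang, N. and Huang, A. (2016). Profile likelihood ratio tests for parameter inferences in generalized single-index models. arXiv:1608.05515.

Zhang, R., Huang, Z. and Lv, Y. (2010). Statistical inference for the index parameter in single-index models. *J. Multivariate Anal.* 101, 1026–1041.
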